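# When Does Backtracking Entropy Certify an Attractor? A Sharp Exponent and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backtracking dynamical cavity method studies the initial configurations that reach an attractor within $p$ steps. The gap $\Delta_p$ between their entropy and the total entropy is used to judge whether $p$ is large enough. We determine the exponential rate at which this test becomes valid for general local rules on random $d$-regular graphs. If $(d-1)^p\Delta_p\to0$, backtracking and forward averages agree asymptotically. The exponent is optimal. For every $d\ge3$ and $\eta>0$ we construct a multi-state rule, with auxiliary registers that start blank, for which $\Delta_p\le(d-1)^{-(1-\eta)p}$ at all large $p$. Typical trajectories reach a fixed point in $O(\log n)$ steps, yet backtracking selects a macroscopically different attractor at every large fixed depth. We also treat the majority rule from a uniform start, at fixed $p$ and large odd $d$. There $\Delta_p=\Theta(d^{-p}\log d)$, and the backtracking energy is $1$, while the forward energy is $0$ at every fixed time.

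## I. Introduction

Cavity methods describe a bounded number of steps of a dynamics on a large sparse graph. Behrens, Hudcová and Zdeborová [1] proposed to spend these steps at the end of the trajectory. Their backtracking dynamical cavity method (BDCM) counts the configurations that lie at most $p$ steps from an attractor. For a quench on 4-regular graphs, seven steps recover more than 99.9% of the entropy, and the predicted energy agrees with simulations. They read the missing entropy as a measure of convergence, which the forward dynamical cavity method lacks.

The method has since been applied to graph cellular automata [2], rare initializations [3] and ecological models [4], and adapted to one dimension [5]. In [2], dynamical phases are identified through the most numerous backtracking attractors as $p\to\infty$. At fixed $p$, however, the configurations being counted are in general exponentially rare. This raises two questions.

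*Question 1:* Suppose that transients are logarithmic and the entropy saturates exponentially fast in $p$. Must the backtracking attractors approach those of the actual dynamics?

*Question 2:* How small must the missing entropy be to guarantee a prediction at a given depth? Does a much weaker requirement suffice for the majority rule?

Our main result, Theorem 2, answers Question 1 negatively for every $d\ge3$, using a purpose-built multi-state rule. It also shows that the sufficient rate $(d-1)^{-p}$ of Theorem 1 has the best possible exponent. Theorem 3 addresses Question 2. At fixed depth and large odd degree, the majority rule itself shows that the requirement of Theorem 1 cannot be relaxed by more than a factor of order $\log d$. All statements concern the exact measure that the BDCM is designed to evaluate, so including replica symmetry breaking cannot remove the discrepancy.

Both counterexamples have the same cause. Conditioning on early arrival selects the cheapest way to *finish* the dynamics. On an expanding graph, redirecting the whole system can be cheaper than suppressing its slowest local relaxations.

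We know of no earlier counterexample to Question 1, but several of our tools have precedents. Theorem 1 is a direct application of the entropy argument of Gavinsky, Lovett, Saks and Srinivasan [6]. Solving an automaton by lifting residues to integer heights is familiar from excitable media [7]. Kanoria and Montanari [8] proved that majority dynamics amplifies a small bias by order $\sqrt d$ per step. Their Theorem 2.8, inserted in our argument, would give $\Delta_p=o(d^{1-p})$ for $p\ge2$, and we prove the version needed for the exact order. The spectral criterion for consensus follows [9]. Revealing a random graph one time step at a time was used for majority dynamics at diverging degree in [10]. Conditioning a static spin configuration on atypical agreement is studied in [11].

## II. Setting and Notation

Let $G$ be a uniformly random $d$-regular graph on $n$ nodes, $d\ge3$, with adjacency matrix $A$. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. We write $B(i,r)$ for the ball of radius $r$ around $i$. Its size on the $d$-regular tree is $b_r$, and $(d-1)^r\le b_r\le3(d-1)^r$.

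Two standard properties hold w.h.p. First, for fixed $r$, all but $o(n)$ of the balls $B(i,r)$ are trees. Second, by Friedman's theorem [12], all nontrivial eigenvalues of $A$ have modulus at most $\lambda=2\sqrt{d-1}+0.1$. Note that $\lambda<d$ and $\lambda\le3\sqrt d$. In particular $G$ is connected, and for node sets $U,W$,

$$\Big|\mathbf 1_U^{\top}A^k\mathbf 1_W-d^k\frac{|U||W|}{n}\Big|\le\lambda^k\sqrt{|U||W|}.\tag{1}$$

Nodes take states in a finite set $S$ and are updated synchronously. A *rule* computes $x_i^{t+1}$ from $x_i^t$ and the multiset of states in the neighbourhood $\partial i$. It is the same at every node.

Time starts at $0$. Under $\mathbb P$, the initial states are independent and uniform on a set $S_0\subseteq S$. Taking $S_0\ne S$ constrains the initial composition, in the way that [1] constrains the initial magnetization.

Fix a cycle length $c\ge1$. The depth-$p$ basin and its *entropy deficit* are

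$$\mathcal B_p=\{\mathbf x^0:\mathbf x^{p+c}=\mathbf x^p\},\qquad \Delta_p=-\frac1n\log\mathbb P(\mathcal B_p)=\log|S_0|-s_p,$$

where $s_p=\frac1n\log|\mathcal B_p|$. The *backtracking measure* $\mathbb P(\cdot\mid\mathcal B_p)$ is the uniform measure on the $(p/c)$ backtracking attractors of [1]. The *forward measure* is $\mathbb P$.

An *observable up to time $t$* is an average, over nodes or over edges, of a $[-1,1]$-valued function of the trajectory of that node or edge up to time $t$. An example is the energy $e^t=\frac{2}{dn}\sum_{(ij)}x_i^tx_j^t$.

## III. The Entropy Certificate

*General idea.* A trajectory of length $t$ at one node reads at most $b_t$ initial states. On average, it therefore sees at most $b_t$ times the deficit per node.

**Theorem 1.** *On any $d$-regular graph, for any rule, any observable $\xi$ up to time $t$ and any event $\mathcal E$ with $\mathbb P(\mathcal E)=e^{-n\Delta}$,*

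$$\big|\mathbb E[\xi\mid\mathcal E]-\mathbb E\xi\big|\le2\sqrt{b_t\Delta}.\tag{2}$$

*Proof.* Let $\nu=\mathbb P(\cdot\mid\mathcal E)$, and let $h$ denote Shannon entropy under $\nu$. The numbers $\delta_i=\log|S_0|-h(x_i^0\mid x_j^0,\ j<i)$ are nonnegative and sum to $n\Delta$. Conditioning reduces entropy, so the marginals on any node set $U$ satisfy $\mathrm{KL}(\nu_U\|\mathbb P_U)\le\sum_{i\in U}\delta_i$.

The term of $\xi$ at a node $i$ depends only on $U=B(i,t)$, and each node lies in at most $b_t$ of these $n$ sets. The term at an edge depends only on $U=B(i,t)\cup B(j,t)$, and each node lies in at most $db_t$ of these $dn/2$ sets. In both cases the average divergence is at most $2b_t\Delta$. Pinsker's inequality bounds the change in each term by $\sqrt{2\,\mathrm{KL}}$, and Jensen's inequality gives (2). ∎

*Consequence for backtracking.* Take $\mathcal E=\mathcal B_p$, and let $n\to\infty$ before $p\to\infty$. If $(d-1)^p\Delta_p\to0$, the difference between backtracking and forward averages at time $p$ tends to zero.

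Suppose further that $c=1$ and that, for some $\eta>0$, w.h.p. $\Delta_p\le(d-1)^{-(1+\eta)p}$ for each large $p$. Apply (2) to the fraction of nodes with $x_i^{p+1}\ne x_i^p$. It shows that on the tree the probability of a change at time $p$ decays exponentially. Hence both averages converge exponentially fast to a common limit.

The next section shows that this conclusion fails when $1+\eta$ is replaced by $1-\eta$.

## IV. Counterexamples

### A. A wrong attractor at every large depth

**Theorem 2.** *Let $d\ge3$ and $\eta,\varepsilon\in(0,1/2)$. There exist a rule on a finite set $S$, a set $S_0\subset S$ of initial states, a set of marked states and an integer $p_0$ with the following properties.*

*(a) W.h.p. over $G$ and $\mathbf x^0$, the dynamics reaches a fixed point in $O(\log n)$ steps. Its fraction of marked nodes converges in probability to a constant $\rho_\infty<\varepsilon$. The forward value on the tree at time $t$ converges to $\rho_\infty$ exponentially in $t$.*

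*(b) For every fixed $p\ge p_0$ and $c\ge1$, w.h.p. $\Delta_p\le(d-1)^{-(1-\eta)p}$.*

*(c) For every fixed $p\ge p_0$ and $c\ge1$, w.h.p. the backtracking measure gives probability $1-e^{-\Omega(n)}$ to attractors with marked fraction at least $1-\varepsilon$.*

*Parameters.* Choose, in this order, positive integers $K$, $1/q$, $L$ and $R$ such that

$$\frac6{K+1}<\eta,\qquad w:=q(d-1)^K\le\frac\varepsilon7,$$

$$\big[q(1-q)^d\big]^{2/L}\ge(d-1)^{-1/4},\qquad 8(\lambda/d)^{2R-2}\le\varepsilon .$$

*The rule.* Each node carries a *source* $a_i\in\{0,1\}$, a *height* $H_i\ge0$ and a *fuse* $z_i\in\{0,\dots,L\}$. They evolve by

$$a_i^{t+1}=\min_{j\in\{i\}\cup\partial i}a_j^t,\qquad H_i^{t+1}=\max\Big(H_i^t+Ka_i^t,\ \max_{j\in\partial i}H_j^t-1\Big),$$

$$z_i^{t+1}=\begin{cases}0&\text{if }z_i^t=0\text{ or }H_i^t\ge R,\\ L&\text{if }z_i^t=L,\ H_i^t<R\text{ and at least two neighbours have }z^t_j>0,\\ z_i^t-1&\text{otherwise.}\end{cases}$$

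A node is *marked* if $H_i\ge1$. Initially $H_i=0$. Independently, $a_i=1$ with probability $q$ and $z_i=L$ with probability $q$, and otherwise they are $0$. To make this law uniform on a set $S_0$, give each of these two zero values $1/q-1$ interchangeable copies, of which the rule always writes the first.

In words, a ball of sources erodes while raising a cone of heights with $K$ times its radius. Fuses burn slowly from their ends, unless a cone extinguishes them. The fuses have no influence on the marks.

*Finitely many states suffice.* Heights of neighbours always differ by at most $K+1$. Indeed, if this holds at time $t$, then $H_i^{t+1}\le H_i^t+K$, while $H_j^{t+1}\ge H_i^t-1$ for $j\in\partial i$. Residues modulo $2K+3$ therefore determine the differences, and hence the increment

$$H_i^{t+1}-H_i^t=\max\Big(Ka_i^t,\ \max_{j\in\partial i}(H_j^t-H_i^t)-1\Big)\ge0.$$

So a node only needs to store $H_i\bmod(2K+3)$ and $\min(H_i,R)$.

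*Solving for the heights.* Let $\tau_j$ be the distance from $j$ to the nearest node with $a^0=0$. Then $a_j^t=1$ exactly when $t<\tau_j$. We claim that

$$H_i^t=\max_j\Big[K\min\big(\tau_j,\ t-\operatorname{dist}(i,j)\big)-\operatorname{dist}(i,j)\Big].\tag{3}$$

This holds at $t=0$. Assume it at time $t$, so that all heights are at most $Kt$.

If $t<\tau_i$, both the recursion and (3) give $K(t+1)$ at time $t+1$. Suppose instead that $t\ge\tau_i$. The term $j=i$ does not change. Every other term at $(i,t+1)$ is one less than the same term at $(i',t)$, where $i'$ is a neighbour of $i$ closer to $j$. Conversely, each term at $(i,t+1)$ is at least its value at $(i,t)$, and at least its value at $(i',t)$ minus one for every neighbour $i'$. This proves (3).

In particular, if all $\tau_j\le\ell$, then

$$H_i^t=\max_j\big[K\tau_j-\operatorname{dist}(i,j)\big]\qquad\text{for all }t\ge(K+1)\ell.\tag{4}$$

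*Proof of (a).* Since $G$ is connected, $\mathbb P(\tau_j\ge k)\le q^k$ for $k\le n$. Hence w.h.p. all $\tau_j$ are $O(\log n)$, and sources and heights come to rest in $O(\log n)$ steps.

There are at most $n(ed)^k$ connected sets of size $k$, and our choice of $q$ gives $edq<1/e$. So w.h.p. every component of $\{z^0>0\}$ has size $O(\log n)$. Once the heights are at rest, each component evolves on its own, and its total fuse value strictly decreases until it is at rest. This takes $O(\log n)$ further steps.

Suppose that $i$ is unmarked at time $(K+1)k$ and marked later. By (3), some $j$ has $\tau_j>k$ and $\operatorname{dist}(i,j)<K\tau_j$. This has probability at most

$$\sum_{l>k}b_{Kl}\,q^l+q^n\le\frac{3w^{k+1}}{1-w}+q^n.\tag{5}$$

At a fixed time $t$, marks are local functions of the initial states. By Chebyshev's inequality, the marked fraction converges in probability to its value $\rho_t$ on the tree. By (5), $\rho_t$ increases exponentially fast to a limit $\rho_\infty\le3w/(1-w)<\varepsilon$. Markov's inequality and (5) show that the final marked fraction also converges to $\rho_\infty$. ∎

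*Proof of (b).* We plant a sparse family of cones that extinguishes all fuses in time. Put

$$\ell=\Big\lfloor\frac{p-1}{K+1}\Big\rfloor,\qquad r=(K-4)\ell-R,$$

with $p$ large enough that $r\ge1$. Call $i$ *good* if $B(i,2p)$ is a tree. All but $o(n)$ nodes are good.

We use the standard random construction of a dominating set [13]. Select each node whose $p$-ball is a tree with probability $(\log b_r)/b_r$. Then add every good node that has no selected node within distance $r$. The expected size is at most $n(1+\log b_r)/b_r$, and we fix an outcome no larger than this.

Let $\mathcal C$ be a maximal subset of this outcome with pairwise distances greater than $4\ell$. Every good node is within distance $r+4\ell=K\ell-R$ of $\mathcal C$. Put $U=\bigcup_{j\in\mathcal C}B(j,\ell-1)$ and consider three independent events:

1. $a^0=1$ on $U$.
2. Every ball $B(i,\ell)$ contains a node outside $U$ with $a^0=0$.
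3. $z^0=0$ at every node that is not good.

On their intersection, all $\tau_j\le\ell$, with equality on $\mathcal C$. By (4), the heights are at rest by time $p-1$ and are at least $R$ at every good node. All fuses are then zero at time $p$, so $\mathbf x^p$ is a fixed point.

Event 1 has probability $q^{|U|}$ and event 3 has probability $e^{-o(n)}$. For event 2, note that $B(i,\ell)$ meets at most one planted ball. If it meets one, it lies inside the tree around that centre, and so has at least $b_\ell-b_{\ell-1}\ge2^\ell$ nodes outside $U$. If it meets none, all its nodes are outside $U$, and there are at least $2^\ell$ of them when $i$ is good.

The requirements in event 2 are all decreasing in $a^0$. By Harris's inequality [13], its probability is at least $(1-q^{2^\ell})^ne^{-o(n)}$. Therefore

$$\Delta_p\le\frac{b_\ell(1+\log b_r)}{b_r}\log\frac1q+2q^{2^\ell}+o(1).$$

The first two terms are $O\big(p\,(d-1)^{-(K-5)p/(K+1)}\big)$. Since $(K-5)/(K+1)>1-\eta$, part (b) follows for large $p$. ∎

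*Proof of (c).* Let $D=\{i:\sup_tH_i^t\ge R\}$. This set depends only on $a^0$. Fix $a^0$ with $|D|\le n/8$, and put $k=\lfloor p/L\rfloor$.

We first find many induced paths of $2k+1$ nodes outside $D$ with disjoint closed neighbourhoods, choosing them one at a time. Let $W$ consist of $D$, the nodes on cycles of length at most $2k+2$, and the nodes within distance two of the paths already chosen. While there are fewer than $n/[9b_2(2k+1)]$ paths,

$$|W|\le n/8+n/9+o(n)<n/4.$$

The graph $G\setminus W$ then has at least $dn/2-d|W|\ge n-|W|$ edges, so it contains a cycle. A shortest one is induced and has more than $2k+2$ nodes. It supplies the next path.

For each path, consider the event that $z^0=L$ on the path and $z^0=0$ on its outer neighbours. These events are independent, and each has probability at least $[q(1-q)^d]^{2k+1}$.

On such an event the path burns from both ends, and its middle fuse first vanishes at time $(k+1)L>p$. Fuses never increase, so $\mathbf x^p$ is not periodic. By the choice of $L$, for large $p$,

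$$\mathbb P(\mathcal B_p\mid a^0)\le\exp\Big(-n\,\frac{[q(1-q)^d]^{2k+1}}{9b_2(2k+1)}\Big)\le\exp\big(-n(d-1)^{-p/3}\big).$$

Part (b) gives $\mathbb P(\mathcal B_p)\ge\exp(-n(d-1)^{-p/2})$. It follows that $\mathbb P(|D|\le n/8\mid\mathcal B_p)=e^{-\Omega(n)}$.

Finally, marks are never removed, so on $\mathcal B_p$ the set $U_0$ of nodes unmarked at time $p$ stays unmarked forever. Every node within distance $R-1$ of $D$ is eventually marked. Hence $\mathbf 1_D^\top A^{R-1}\mathbf 1_{U_0}=0$. When $|D|>n/8$, inequality (1) gives $|U_0|\le8(\lambda/d)^{2R-2}n\le\varepsilon n$. ∎

*A spurious dependence.* Start the same rule with all fuses equal to zero. Event 2 with $U=\emptyset$ gives $\Delta_p\le2q^{2^\ell}+o(1)$. By Theorem 1, backtracking now converges to the correct value $\rho_\infty$. Thus adding a variable that never acts on the marks moves their predicted density from below $\varepsilon$ to at least $1-\varepsilon$.

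### B. The majority rule at fixed depth

Let $d$ be odd, $S=S_0=\{\pm1\}$ and $x_i^{t+1}=\operatorname{sign}\sum_{j\in\partial i}x_j^t$. The initial magnetization is not constrained. Write $m_t=\frac1n\sum_ix_i^t$. Every attractor of this rule has length one or two [14].

**Theorem 3.** *For every $p\ge1$ there are $\kappa,C,d_0>0$ such that, for every odd $d\ge d_0$ and every $c\ge1$, w.h.p.:*

*(a) $\kappa\,d^{-p}\log d\le\Delta_p\le C\,d^{-p}\log d$.*

*(b) At most $2^ne^{-\kappa n}$ configurations reach an attractor other than $\pm\mathbf 1$ within $p$ steps.*

*(c) $\mathbb E[e^p\mid\mathcal B_p]=1-o(1)$, whereas $\mathbb Ee^t=o(1)$ for every fixed $t$.*

By (2), a discrepancy of $1$ requires $\Delta_p\ge d^{-p}/12$. The majority rule attains this up to a factor of order $\log d$.

The proof rests on two lemmas, proved in the appendices. The first says that consensus is cheap. Let $\mathbb P_\theta$ be the law of independent initial spins of mean $\theta$.

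**Lemma 4.** *For each $p\ge1$ there is $C_1$ such that, for large odd $d$ and $\theta=C_1d^{-p/2}\sqrt{\log d}$, we have $\mathbb P_\theta(x_i^p=-1)\le d^{-p}$ on the $d$-regular tree.*

The second says that it is expensive to exclude any trajectory while the magnetization stays small.

**Lemma 5.** *For each $T\ge0$ there is $\Gamma\ge1$ such that the following holds for large odd $d$. Let $\mu\ge0$ satisfy $\delta:=e^{-\Gamma(1+\mu^2)}\ge d^{-1/4}$. Then w.h.p. over $G$, the following conditions hold together with probability at most $e^{-\delta n/10}$:*

- *$|m_t|\le6/\sqrt d$ for $t<T$, and $|m_T|\le\mu/\sqrt d$;*
- *some word in $\{\pm1\}^{T+2}$ is not the trajectory $(x_i^0,\dots,x_i^{T+1})$ of any node.*

*Proof of (b).* Suppose $m_t>0$. Since $\|A\mathbf x^t-dm_t\mathbf 1\|^2\le9dn(1-m_t^2)$, the fraction $f_{t+1}$ of negative spins at the next step satisfies

$$f_{t+1}\le\frac{9(1-m_t^2)}{d\,m_t^2}.$$

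Thus $m_t\ge6/\sqrt d$ implies $f_{t+1}\le1/4$, and $f_t\le1/4$ implies $f_{t+1}\le144f_t/d$. For $d>144$ the dynamics then reaches $+\mathbf 1$. The case $m_t\le-6/\sqrt d$ is symmetric.

A trajectory that ends in any other attractor therefore has $|m_t|<6/\sqrt d$ at all times. If it arrives by time $p$, then no node has $x_i^{p+2}\ne x_i^p$. Lemma 5 with $T=p+1$ and $\mu=6$ gives (b). ∎

*Proof of (a).* Let $\mathcal E=\{\mathbf x^p=+\mathbf 1\}\subseteq\mathcal B_p$, and take $\theta$ from Lemma 4. The events $\{x_i^p=+1\}$ are increasing in $\mathbf x^0$. Under $\mathbb P_\theta$ they have probability at least $1-d^{-p}$ when $B(i,p)$ is a tree. By symmetry and monotonicity, they always have probability at least $1/2$. The inequalities of Harris and Cauchy–Schwarz give

$$(1-d^{-p})^n\,2^{-o(n)}\le\mathbb P_\theta(\mathcal E)\le\big[\mathbb P(\mathcal E)(1+\theta^2)^n\big]^{1/2}.$$

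Hence $\Delta_p\le\theta^2+4d^{-p}+o(1)$, which is the upper bound.

For the lower bound, apply Theorem 1 to the events $\{\pm m_t\ge y\}$. Since $\mathbb Em_t=0$,

$$\mathbb P(|m_t|\ge y)\le2\exp\big(-ny^2/(4b_t)\big).$$

On $\mathcal E$, no trajectory up to time $p$ ends in $-1$. Use Lemma 5 with $T=p-1$ and $\mu^2=(\log d)/(8\Gamma)$, so that $\delta\ge d^{-1/4}$ for large $d$. As $b_t\le3d^t$,

$$\mathbb P(\mathcal E)\le e^{-nd^{-1/4}/10}+2(p-1)\,e^{-3nd^{1-p}}+2e^{-n\mu^2/(12d^p)}.$$

For large $d$ the last term dominates. The same bound holds for $\{\mathbf x^p=-\mathbf 1\}$, and (b) bounds the rest of $\mathcal B_p$. ∎

*Proof of (c).* Once $Cd^{-p}\log d<\kappa$, parts (a) and (b) show that the backtracking measure concentrates on $\mathbf x^p=\pm\mathbf 1$, where $e^p=1$.

On the tree, $x_i^t$ depends only on initial spins whose distance from $i$ has the parity of $t$. For neighbours $i$ and $j$, the spins $x_i^t$ and $x_j^t$ are therefore independent and centred. Hence $\mathbb Ee^t=o(1)$ on $G$. ∎

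For odd $d$, the substitution $\mathbf x^t\mapsto(-1)^t\mathbf x^t$ turns the majority rule into the antiferromagnetic quench. With $c=2$, fixed $p\ge1$ and large odd $d$, backtracking thus assigns this quench the *maximal* energy $+1$.

## V. Conclusion

For general rules on random regular graphs, the entropy deficit certifies agreement with the forward dynamics when it is $o((d-1)^{-p})$. No slower exponential rate suffices, even when transients are logarithmic and the forward method converges to the true answer.

These results do not contradict the numerical values in [1]. The quench there is analysed with $c=1$ at small even degrees, and the predictions are checked against simulations. The tabulated deficits shrink by factors of about $0.40$ per step for $d=4$ and $0.51$ for $d=6$, while the thresholds are $1/3$ and $1/5$. Decay at the observed rates does not by itself guarantee correctness, so the simulations are essential evidence.

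Several questions remain. The rule in Theorem 2 has many states and a restricted initial alphabet, and we do not know whether a two-state rule can fail at all large depths. Theorem 3 compares backtracking with the forward dynamics at fixed times, and does not identify the attractor reached at times growing with $n$. Finally, a belief propagation solver might follow a subdominant fixed point that gives the right answer. Selecting such a fixed point would need a criterion other than maximal entropy.

## Appendix A: Proof of Lemma 4

Here $\kappa$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. All estimates are uniform in $0\le\theta\le\frac12d^{-(p-1)/2}$.

We use the cavity construction of [8]. Consider a rooted tree in which every node has $d-1$ children, and give the root an extra neighbour with an imposed trajectory $\sigma$. Let $y^t(\sigma)$ be the root's spin. It is increasing in $\sigma$ and in the initial spins, and it depends on $\sigma$ only before time $t$. If $\omega$ is the root's own trajectory, then

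$$y^{t+1}(\sigma)=\operatorname{sign}\Big(\sigma^t+\sum_{k=1}^{d-1}y_k^t(\omega)\Big),$$

where the $y_k$ are independent copies of the random function $y$. We write $+$ and $-$ for the constant trajectories.

*Step 1: the imposed trajectory has little effect.* Suppose $y(+)$ and $y(-)$ first differ at time $s+1$. Then $\sum_ky_k^s(\omega)=0$ for their common past $\omega$. For each fixed $\omega$, this sum of i.i.d. signs vanishes with probability at most $C/\sqrt d$. A union bound over $s$ and $\omega$ gives

$$\mathbb P_\theta\big(y^t(+)\ne y^t(-)\big)\le C/\sqrt d\qquad(t\le p-1).\tag{A1}$$

By symmetry and monotonicity, $\mathbb E_0y^t(+)\ge0$ and $|\mathbb E_0y^t(\sigma)|\le C/\sqrt d$. The spin $y^t$ reads at most $b_t$ initial spins, so by Pinsker's inequality the bias changes its mean by at most $\theta\sqrt{2b_t}$. Thus

$$|\mathbb E_\theta y^t(\sigma)|\le C/\sqrt d\qquad(t\le p-2).\tag{A2}$$

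*Step 2: every trajectory has probability bounded below.* We use a consequence of the multivariate Berry–Esseen theorem. Take $d-O(1)$ independent sign vectors of bounded dimension, each taking every value with probability at least $\kappa$. Suppose their sum has mean $O(\sqrt d)$. Then, for large $d$ and any prescribed signs, with probability bounded below the coordinates of the sum have those signs and modulus at least $2$. This holds because the sum divided by $\sqrt d$ has bounded mean and a covariance bounded above and below.

We claim that for $t\le p-2$ and every $\sigma$, each value of $(y^0(\sigma),\dots,y^t(\sigma))$ has probability at least $\kappa$. This is clear for $t=0$. For the induction step, the root follows $\omega$ up to time $t+1$ whenever $y^0=\omega^0$ and

$$\omega^{s+1}\sum_ky_k^s(\omega)\ge2\qquad\text{for all }s\le t.$$

The induction hypothesis and (A2) allow us to apply the fact above.

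*Step 3: counting pivotal spins.* Fix a child $j$ and a time $t\le p-2$. Let $\mathcal G$ be the event

$$y^0=+1,\qquad\sum_{k\ne j}y_k^s(+)\ge1\ \ (s<t),\qquad\sum_{k\ne j}y_k^t(+)=-1.$$

By (A2) and Stirling's formula, the last condition has probability at least $\kappa/\sqrt d$. Condition on any values $(y_k^t(+))_{k\ne j}$ that satisfy it. The vectors of earlier coordinates remain independent and take every value with probability at least $\kappa$. Their sum still has mean $O(\sqrt d)$, because the number of positive last coordinates is within $O(\sqrt d)$ of its expectation. Step 2 therefore gives $\mathbb P_\theta(\mathcal G)\ge\kappa/\sqrt d$.

The event $\mathcal G$ is independent of the subtree of $j$. On $\mathcal G$, with $\sigma=+$, the root stays positive up to time $t$ whatever that subtree does, and then $y^{t+1}(+)=y_j^t(+)$. Let $I_t$ be the expected number of initial spins pivotal for $y^t(+)$. Summing over $j$ gives $I_{t+1}\ge\kappa\sqrt d\,I_t$, and $I_0=1$.

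Russo's formula states that $\partial_\theta\mathbb E_\theta y^t(+)=I_t$. Integrating and using (A1),

$$\mathbb E_\theta y^{p-1}(-)\ge\kappa\,\theta\,d^{(p-1)/2}-C/\sqrt d.$$

For large $d$, the value $\theta=C_1d^{-p/2}\sqrt{\log d}$ lies in the allowed range. If $C_1$ is large, the right side is at least $\sqrt{2p(\log d)/d}$.

On the full tree, monotonicity gives $x_i^p\ge\operatorname{sign}\sum_{k=1}^dy_k^{p-1}(-)$. By Hoeffding's inequality, this sum is negative with probability at most $d^{-p}$. ∎

## Appendix B: Proof of Lemma 5

We work in the configuration model, a uniform pairing of the $dn$ half-edges. Until the last step, probabilities include the pairing. At each time, a half-edge *receives* the spin of the node that owns its partner. The *$t$-history* of node $i$ is $(x_i^0,\dots,x_i^t)$.

*Step 1: revealing one time step.* Let $\mathcal F_t$ record $\mathbf x^0$ and the spins received by every half-edge before time $t$. It determines all $t$-histories. Give a half-edge the class $(\alpha,\beta)$ if its owner has $(t-1)$-history $\alpha$ and it has received the word $\beta$. For $t=0$ there is a single class.

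By induction on time, a pairing reproduces $\mathcal F_t$ exactly when it matches each class $(\alpha,\beta)$ with the class $(\beta,\alpha)$. Given $\mathcal F_t$, the pairing is uniform among these.

Let $\zeta$ be the vector of spins received at time $t$, and let $P$ be its conditional law. Let $Q$ be the product law under which a half-edge of class $(\alpha,\beta)$ receives the time-$t$ spin of the owner of a uniformly chosen half-edge of class $(\beta,\alpha)$. We claim that for every event $\mathcal A$,

$$P(\mathcal A)\le n^{O(1)}\,Q(\mathcal A)^{1/2}.\tag{B1}$$

Let $N_{\alpha\beta}$ be the size of a class. Let $\pi_{\alpha\beta}$ be the empirical law, in that class, of the pair (own spin, received spin) at time $t$. If $P(\zeta)>0$, then $\pi_{\beta\alpha}$ is the transpose of $\pi_{\alpha\beta}$. Summing over ordered classes, put

$$J=\sum N_{\alpha\beta}\,h(\pi_{\alpha\beta}),\qquad M=\sum N_{\alpha\beta}\,h(\text{first marginal of }\pi_{\alpha\beta}).$$

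By transposition, the second marginals give the same value $M$. Hence $Q(\zeta)=e^{-M}$. At most $e^{J-M}$ vectors $\zeta$ have the given tables $\pi$.

Now write $N=N_{\alpha\beta}$ and $N_{ss'}=N\pi_{\alpha\beta}(s,s')$. The probability that the matching between $(\alpha,\beta)$ and $(\beta,\alpha)$ agrees with $\zeta$ is

$$\frac{\prod_{s,s'}N_{ss'}!}{N!}\quad(\alpha\ne\beta),\qquad\frac{(N_{++}-1)!!\,(N_{--}-1)!!\,N_{+-}!}{(N-1)!!}\quad(\alpha=\beta).$$

Stirling's formula gives $P(\zeta)\le n^{O(1)}e^{-J/2}$. Each choice of tables thus contributes at most $n^{O(1)}e^{J-M}e^{-J}e^{M}=n^{O(1)}$ to $\sum_\zeta P(\zeta)^2/Q(\zeta)$. There are $n^{O(1)}$ choices, so Cauchy–Schwarz proves (B1).

*Step 2: every history splits.* Fix $\gamma>0$. Suppose that every $t$-history occurs at $\gamma n$ or more nodes, and that $|m_t|\le\mu/\sqrt d$. Suppose also that some pairing consistent with $\mathcal F_t$ has all nontrivial eigenvalues of modulus at most $3\sqrt d$, and let $A$ be its adjacency matrix. These conditions are determined by $\mathcal F_t$. Constants in this step depend only on $\gamma$.

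Let $g_\beta$ be the average of $x^t$ over the nodes with $(t-1)$-history $\beta$. Both extensions of $\beta$ are frequent, so $|g_\beta|\le1-2\gamma$. Apply (1) with $k=1$ to the nodes of history $\alpha$ and those of each extension of $\beta$. It shows that the spin received in class $(\alpha,\beta)$ has $Q$-mean $g_\beta+O(1/\sqrt d)$. For large $d$, its variance is therefore at least $\gamma$.

View $g$ as a function on nodes, with average $m_t$. Under $Q$, the field at node $i$ has mean $(Ag)_i+O(\sqrt d)$. Moreover,

$$\|Ag-dm_t\mathbf 1\|^2\le9dn.$$

So all but $\gamma n/2$ nodes have a mean field of modulus at most $(\mu+C)\sqrt d$. In particular, each $t$-history contains at least $\gamma n/2$ such nodes. By the Berry–Esseen theorem, each of them takes either spin at time $t+1$ with $Q$-probability at least

$$\Phi\big(-(\mu+C)/\sqrt\gamma\big)-C/\sqrt d,$$

where $\Phi$ is the standard normal distribution function.

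There is $\Gamma(\gamma)\ge1$ such that the first term is at least $(8/\gamma)\,e^{-\Gamma(\gamma)(1+\mu^2)}$ for all $\mu\ge0$. Take any $\delta$ with

$$d^{-1/4}\le\delta\le e^{-\Gamma(\gamma)(1+\mu^2)}.$$

For large $d$, the probability above is at least $4\delta/\gamma$. Every $(t+1)$-history then has expected count at least $2\delta n$ under $Q$.

The new spins are independent under $Q$. By Chernoff's bound, a given count is below $\delta n$ with $Q$-probability at most $e^{-\delta n/4}$. With (B1), we obtain

$$P\big(\text{some }(t+1)\text{-history occurs at fewer than }\delta n\text{ nodes}\big)\le n^{O(1)}e^{-\delta n/8}.\tag{B2}$$

*Step 3: iteration.* Put $\gamma_0=1/4$ and $\gamma_{t+1}=e^{-37\Gamma(\gamma_t)}$. Choose $\Gamma\ge\Gamma(\gamma_T)$ with $e^{-\Gamma}\le\min_{t\le T}\gamma_t$.

For large $d$, the hypotheses of the lemma force $|m_0|\le1/2$, so both $0$-histories have frequency at least $\gamma_0$. Apply (B2) at each $t<T$, with $(\gamma_t,6,\gamma_{t+1})$ in place of $(\gamma,\mu,\delta)$. Apply it once more at $t=T$, with $\gamma_T$ and the given $\mu$ and $\delta$. The probability that the spectral bound holds and the event of the lemma occurs is then at most $n^{O(1)}e^{-\delta n/8}$.

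For fixed $d$, the pairing is simple with probability bounded away from zero, and it is then a uniform regular graph. Friedman's theorem and Markov's inequality give the bound $e^{-\delta n/10}$ w.h.p. over $G$. ∎
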